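# Second-Order Optimality in Non-Convex Networked Optimization via a Local Variational Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $m$ agents need to reach a second-order stationary point of a non-convex objective in which each agent owns a variable and interacts with its neighbors. We require the gradient of every agent to be at most $\epsilon$, and the Hessian of the whole network to have no eigenvalue below $-\gamma$. Local computation and message size are unrestricted. For terms with Lipschitz gradients and Hessians, and couplings with bounded gradients, we show that $\tilde O(1/\epsilon+1/\gamma)$ rounds suffice on every graph. The bound is polylogarithmic in $m$ and in the initial gap, and it does not involve the dimension, the diameter or the spectral gap.

For $\gamma\asymp\sqrt\epsilon$, an initial gap proportional to $m$, and $m\gtrsim\epsilon^{-3}$, our method takes $O(\epsilon^{-1}\log^3m)$ rounds, and we prove that $\Omega(\epsilon^{-1}\log m)$ rounds are necessary in the worst case. For planar networks known to the agents, the worst-case complexity is $\Theta(\epsilon^{-1}\log m)$. The upper bounds come from a local form of the smooth variational principle, which also applies to discrete problems. As a consequence, we determine the randomized round complexity of locally optimal cut up to polylogarithmic factors.

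## 1 Introduction

Many non-convex problems are posed on a large network. In sensor localization, synchronization and personalized learning, each agent chooses its own variable and pays a cost that depends on the choices of its neighbors. Saddle points can then occur in many parts of the network at once. One would like to escape all of them in a time that does not grow polynomially with the size of the network.

We consider $m$ agents on a graph $\mathcal G=(V,E)$ who aim to solve

$$\min_{\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)\in\mathbb R^{md}}F(\mathbf x)=\sum_{i\in V}f_i(\mathbf x_i)+\sum_{\{i,j\}\in E}w_{ij}f_{ij}(\mathbf x_i,\mathbf x_j),\tag{1}$$

where all terms may be non-convex and the $w_{ij}$ are mixing weights. Tziotis, Caramanis and Mokhtari [1] gave a finite-time second-order guarantee for the consensus problem, in which the couplings are the constraints $\mathbf x_i=\mathbf x_j$. Their bound is polynomial in the dimension and in the inverse spectral gap. Some dependence on the network is unavoidable there, since distant agents must agree. Problem (1) drops the requirement of global agreement, and so isolates the question of how much communication is needed for second-order optimality itself.

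The difficulties identified in [1] remain. Neighboring agents may choose incompatible escape directions, and no agent sees the full Hessian, whose negative eigenvectors can be spread over the network. There is also a new difficulty. The usual analysis charges each escape to a fixed decrease of the objective, while the initial gap of (1) is typically proportional to $m$. This is more than an artifact of the analysis: the move of one agent can destabilize the next, and such a cascade can cross the whole network.

**Contributions.** We work in the LOCAL model [9], where only rounds are counted and local computation and message size are unrestricted. We propose Perturbed Cluster Minimization (PCM), which adds a small perturbation to each local objective and finds a nearly exact *global* minimizer of the perturbed problem. This gives the following results.

- Suppose the terms have $L_1$-Lipschitz gradients and Lipschitz Hessians, and the couplings have gradients bounded by $G$. On every graph, PCM finds an $(\epsilon,\gamma)$-second-order stationary point (Definition 1) in $\tilde O(1+G/\epsilon+L_1/\gamma)$ rounds. Without the bound $G$, a mean-square version holds (Theorem 2).
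- A deterministic variant has the same complexity up to logarithmic factors. On a known graph that excludes a fixed minor, it needs only one logarithmic factor (Theorem 3).
- For $\epsilon\le G/2000$, $m\ge(G/\epsilon)^3$ and a gap of order $m$, any algorithm needs $\Omega((G/\epsilon)\log m)$ rounds on some planar network (Theorem 4).
- Heavy local computation cannot be avoided. On a path, an algorithm that makes $e^{o(d)}$ derivative queries needs $m-1$ rounds (Proposition 1).
- A locally optimal cut in a graph of maximum degree $d_{\max}$ can be found in $O(\min\{d_{\max}\log^3m,\sqrt m\log^2m\})$ rounds (Corollary 1).

These results concern Problem (1). They do not improve the bound of [1] for gradient methods on the consensus problem.

### 1.1 Related Work

**Centralized settings.** Perturbed gradient descent and its accelerated variant find second-order stationary points in $\tilde O(\epsilon^{-2})$ and $\tilde O(\epsilon^{-7/4})$ iterations [2, 3]. The latter exponent is optimal for randomized first-order methods [5]. These bounds are proportional to the initial gap, so for (1) they typically grow linearly with $m$.

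The variational principles of Ekeland [14] and of Borwein and Preiss [15] produce exact minimizers of slightly perturbed functions. Our penalties, centered at successive iterates, follow the construction in [15] and the recursive regularization of [16]. Our contribution is to carry out such a construction with local communication.

**Second-order optimality in decentralized settings.** For the consensus problem, asymptotic guarantees appear in [6], and finite-time guarantees in [1, 7]. The latter depend polynomially on the inverse spectral gap. For objectives with graph structure, exponential decay of sensitivity is known near solutions that satisfy strong second-order conditions [13]. We assume no such condition.

**Local algorithms.** Low-diameter decompositions [10, 11] yield local algorithms that approximate the optimal *value* [12]. Such guarantees allow a small fraction of the agents to be far from stationary.

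The closest work is that of Balliu et al. [8] on discrete local potential problems, where no single node should be able to improve the potential. They solve these problems in polylogarithmically many rounds on bounded-degree graphs. For locally optimal cut they prove a randomized upper bound of $O(d_{\max}^2\log^6m)$ and a lower bound of $\Omega(\min\{d_{\max},\sqrt m\})$. We take from them the idea of improving inside repeated random clusterings while gradually raising the improvement required of a move. Our analysis, which contracts a single global optimality gap, is different. It closes the polynomial gap between their two bounds, and it controls the spectrum of the full Hessian, which single-node optimality does not.

## 2 Preliminaries

The graph $\mathcal G$ is undirected and has $m\ge2$ nodes. The weights satisfy $w_{ij}=w_{ji}\ge0$ and $\sum_jw_{ij}\le1$. Node $i$ knows its initial point $\mathbf x_i^0$, the terms of (1) that involve it, a unique $O(\log m)$-bit identifier, and the numerical parameters, including $m$. In each round it exchanges messages with its neighbors. At the end it outputs $\mathbf x_i$. Unless stated otherwise, the nodes do not know the graph and share no randomness.

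**Assumption 1.** *The functions $f_i$ and $f_{ij}$ have $L_1$-Lipschitz gradients and $L_2$-Lipschitz Hessians.*

**Assumption 2.** *The initial gap satisfies $F(\mathbf x^0)-\inf F\le\Delta$.*

**Assumption 3.** *The couplings satisfy $\|\nabla f_{ij}\|\le G$ everywhere.*

We write $\nabla_iF$ for the gradient with respect to $\mathbf x_i$.

**Definition 1.** *A point $\mathbf x$ is an $(\epsilon,\gamma)$-second-order stationary point of Problem (1) if*

$$\max_{i\in V}\|\nabla_iF(\mathbf x)\|\le\epsilon,\qquad\nabla^2F(\mathbf x)\succeq-\gamma\,\mathbf I_{md}.\tag{2}$$

Suppose each coupling depends only on $\mathbf x_i-\mathbf x_j$. Summing the gradients, and testing the Hessian on vectors with equal blocks, then gives $\|\frac1m\sum_i\nabla f_i(\mathbf x_i)\|\le\epsilon$ and $\frac1m\sum_i\nabla^2f_i(\mathbf x_i)\succeq-\gamma\mathbf I$. These are the gradient and curvature conditions of [1].

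Our algorithm uses less structure than smoothness. Consider any objective $F=\sum_if_i+\sum_{\{i,j\}\in E}g_{ij}$; in (1) we have $g_{ij}=w_{ij}f_{ij}$. A *penalty* is a function $\psi\ge0$ of two local states with $\psi(\mathbf a,\mathbf a)=0$. We put $\Psi(\mathbf x,\mathbf y)=\sum_i\psi(\mathbf x_i,\mathbf y_i)$.

We allow two kinds of local state space. The first is a finite set. The second is $\mathbb R^d$, with all functions continuous and $\psi(\mathbf a,\cdot)$ coercive. In both cases the penalized problems below have minimizers, and we break ties lexicographically.

The *interaction* of the move from $\mathbf x$ to $\mathbf y$ across an edge is

$$I_{ij}(\mathbf x,\mathbf y)=g_{ij}(\mathbf y_i,\mathbf y_j)-g_{ij}(\mathbf y_i,\mathbf x_j)-g_{ij}(\mathbf x_i,\mathbf y_j)+g_{ij}(\mathbf x_i,\mathbf x_j).$$

**Definition 2.** *For $\Lambda\ge1$, the objective is $\Lambda$-coupled with respect to $\psi$ if there are numbers $a_{ij}\ge0$, known to node $i$, with $\sum_ja_{ij}\le\Lambda$ for all $i$ and*

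$$|I_{ij}(\mathbf x,\mathbf y)|\le a_{ij}\psi(\mathbf x_i,\mathbf y_i)+a_{ji}\psi(\mathbf x_j,\mathbf y_j)\quad\text{for all }\mathbf x,\mathbf y\text{ and }\{i,j\}\in E.\tag{3}$$

## 3 Perturbed Cluster Minimization Algorithm

PCM runs for $J$ iterations, each with two phases. It uses edge lengths $\ell_{ij}$, equal to $1/(8J\Lambda)$ unless stated otherwise, and the shortest-path distance $\mathrm{dist}_\ell$ that they define.

---

**Algorithm 1:** PCM

1. **Input:** $\mathbf x^0$, $\psi$, $J$. Set $F_0=F$.
2. **For** $t=1,\dots,J$:
   - *Phase I.* Each node $u$ draws an independent $r_u\sim\mathrm{Exp}(1)$. Node $i$ joins the cluster of the node $u$ that maximizes $r_u-\mathrm{dist}_\ell(u,i)$. It sets $b_i=\sum_ja_{ij}$, summed over its neighbors $j$ in other clusters.
   - *Phase II.* Set $F_t=F_{t-1}+\frac1J\Psi(\mathbf x^{t-1},\cdot)$. In parallel, each cluster $C$ computes
   $$\mathbf x^t_C\in\operatorname*{argmin}_{\mathbf z_C}\ F_t(\mathbf z_C,\mathbf x^{t-1}_{V\setminus C})+\sum_{i\in C}b_i\,\psi(\mathbf x_i^{t-1},\mathbf z_i).\tag{4}$$
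3. **Return** $\mathbf x^J$.

---

**Phase I.** This is the clustering of Miller, Peng and Xu [11]. Its clusters have small diameter, and each edge is unlikely to join two different clusters. The number $b_i$ measures how strongly node $i$ interacts with other clusters.

**Phase II.** Problem (4) depends only on the terms that touch $C$, so the cluster can gather and solve it. It contains two penalties with different roles. The temporary penalty, with weight $b_i$, pays in advance for any conflict with the simultaneous moves of other clusters.

The permanent penalty, with weight $1/J$, stops cascades. It forces the global minimizer of $F_t$ to be close to $\mathbf x^{t-1}$, in proportion to the remaining optimality gap. The loss caused by the cluster boundaries is therefore proportional to that gap, rather than to $m$.

At the end, $F_J(\mathbf x)=F(\mathbf x)+\sum_ip_i(\mathbf x_i)$, where

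$$p_i=\frac1J\sum_{t=1}^J\psi(\mathbf x_i^{t-1},\cdot).\tag{5}$$

Each $p_i$ is an average of penalties, so it inherits any uniform bound on $\psi$ or on its derivatives.

## 4 Theoretical Results

We first state the local variational principle, then its consequences for second-order optimality, and then the lower bounds. The proofs are in the supplementary material.

**Theorem 1.** *Let $F$ be $\Lambda$-coupled with respect to $\psi$ and satisfy Assumption 2. Let $0<\zeta\le\Delta$, $\delta\in(0,1)$ and $J=\lceil\log_2(2\Delta/(\delta\zeta))\rceil$. Then PCM takes $O(\Lambda J^2\log(2mJ/\delta))$ rounds, and with probability at least $1-\delta$ its output satisfies*

$$F(\mathbf x^J)+\sum_ip_i(\mathbf x^J_i)\le\min_{\mathbf y}\Big\{F(\mathbf y)+\sum_ip_i(\mathbf y_i)\Big\}+\zeta.\tag{6}$$

The error $\zeta$ is a total over the network and enters the round count only logarithmically. This is why (6) gives conclusions at every node. For smooth problems we set

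$$M_1=2L_1+\gamma,\quad M_2=2L_2+\frac{\gamma^2}{\epsilon},\quad\zeta=\min\Big\{\Delta,\frac{\epsilon^2}{8M_1},\frac{\gamma^3}{12M_2^2}\Big\},\quad\kappa=\max\Big\{1,\frac G\epsilon,\frac{L_1}\gamma\Big\}.\tag{7}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Take $\zeta$ from (7) and $J$ from Theorem 1. With a suitable penalty, PCM has each of the following guarantees with probability at least $1-\delta$.*

*(a) If Assumption 3 also holds, it finds an $(\epsilon,\gamma)$-second-order stationary point $\mathbf x$ in $O(\kappa J^2\log(2mJ/\delta))$ rounds. Moreover, $F(\mathbf y)\ge F(\mathbf x)-\frac\epsilon2\sum_i\|\mathbf y_i-\mathbf x_i\|-\zeta$ for all $\mathbf y$.*

*(b) Without Assumption 3, it finds a point with $\frac1m\sum_i\|\nabla_iF(\mathbf x)\|^2\le\epsilon^2$ and $\nabla^2F(\mathbf x)\succeq-\gamma\mathbf I$. The round bound is that of (a), with $\kappa$ replaced by $\max\{1,L_1\Delta/(m\epsilon^2),L_1/\gamma\}$.*

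Part (b) covers the quadratic consensus penalty. The next result shows that randomness is not needed, and that fewer logarithms suffice on some networks.

**Theorem 3.** *Suppose Assumptions 1–3 hold. An $(\epsilon,\gamma)$-second-order stationary point can be found deterministically:*

*(a) on every graph, in $\kappa\log(2\kappa\Delta/\zeta)\cdot\mathrm{polylog}(m)$ rounds;*

*(b) in $O_H(\kappa\log(2\kappa\Delta/\zeta))$ rounds, if the graph is known to the nodes and excludes a fixed minor $H$.*

We now show that the product of $G/\epsilon$ and $\log m$ is necessary, even for the first-order condition in (2).

**Theorem 4.** *Let $G,L_1,L_2>0$, $\epsilon\le G/2000$ and $m\ge(G/\epsilon)^3$. There are a connected planar graph with $m$ nodes and degrees at most $5$, and two objectives on it with $d=1$, with the following properties.*

- *Both satisfy Assumptions 1–3 with $\mathbf x^0=\mathbf 0$ and $\Delta=O(mG\max\{G/L_1,\sqrt{G/L_2}\})$.*
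- *Any algorithm that achieves $\max_i|\nabla_iF|\le\epsilon$ with probability greater than $1/2$ on each of them takes at least $G\ln m/(6000\epsilon)$ rounds.*

*This holds even if the nodes know the graph and share randomness.*

**Remark 1.** Fix $G,L_1,L_2$ and $\delta<1/2$. Let $\gamma=\sqrt{L_2\epsilon}$, let $\Delta$ be a sufficiently large constant times $m$, and let $\epsilon$ be small with $m\ge(G/\epsilon)^3$. Then $\kappa=G/\epsilon$ and $J=O(\log m)$. The worst-case complexity over all graphs lies between $\Omega(\epsilon^{-1}\log m)$ and $O(\epsilon^{-1}\log^3m)$. Over known planar graphs it is $\Theta(\epsilon^{-1}\log m)$.

PCM solves non-convex problems inside its clusters, and gradient steps cannot replace this. In the next statement, nodes access their terms only through queries, each returning the value and all derivatives at one point.

**Proposition 1.** *Consider the path with $m$ nodes and a randomized algorithm that makes at most $Q$ queries and uses fewer than $m-1$ rounds. There is an objective satisfying Assumptions 1–3, with absolute constants $G,L_1,L_2$ and $\Delta=2m$, on which the algorithm achieves $\max_i\|\nabla_iF\|\le1/4$ with probability at most $(Q+1)e^{-d/288}$.*

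## 5 Application to Local Potential Problems

A cut is *locally optimal* if every node has at least half of its edges in the cut. Theorem 1 applies to this problem with a multiple of the Hamming distance as the penalty.

**Corollary 1.** *The following can be computed in the LOCAL model with probability at least $1-1/m$.*

*(a) A locally optimal cut of any simple graph of maximum degree $d_{\max}$, in $O(\min\{d_{\max}\log^3m,\ \sqrt m\log^2m\})$ rounds.*

*(b) A labeling from a finite set at which no single node can decrease $F=\sum_vg_v$, in $O(\log^3m)$ rounds. Here $g_v$ takes integer values in $[0,B]$ and depends on the labels within distance $r$ of $v$, and $B$, $r$ and $d_{\max}$ are constants.*

Together with the lower bound of [8], part (a) shows that the randomized complexity of locally optimal cut is $\min\{d_{\max},\sqrt m\}$, up to polylogarithmic factors in $m$.

## 6 Conclusion and Future Work

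With unrestricted local computation and messages, and under Assumptions 1–3, a network can reach second-order stationarity in a number of rounds that is polylogarithmic in its size. In the regime of Remark 1, the dependence $1/\epsilon$ on the accuracy is optimal.

Three questions remain. First, we have not determined the power of $\log m$ on general graphs, which lies between one and three. Second, we have no matching lower bound for the term $L_1/\gamma$ when it exceeds $G/\epsilon$. Third, it would be useful to identify classes of non-convex objectives for which the cluster problems can be solved efficiently and with short messages.

## References

[1] I. Tziotis, C. Caramanis, A. Mokhtari. Second-order optimality in non-convex decentralized optimization via perturbed gradient tracking. NeurIPS, 2020.

[2] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

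[3] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[6] A. Daneshmand, G. Scutari, V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. *SIAM J. Optim.*, 2020.

[7] W. Xian, H. Huang. Finding local minima efficiently in decentralized optimization. NeurIPS, 2023.

[8] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

[9] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

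[10] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[11] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

[12] M. Ghaffari, F. Kuhn, Y. Maus. On the complexity of local distributed graph problems. STOC, 2017.

[13] S. Shin, M. Anitescu, V. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 2022.

[14] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[15] J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 1987.

[16] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[17] V. Rozhoň, M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC, 2020.

[18] C.-H. Liu. Assouad–Nagata dimension of minor-closed metrics. arXiv:2308.12273.

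[19] E. McMillan. A problem in the stability of periodic systems. In *Topics in Modern Physics*, 1971.

[20] H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 1991.

# Supplementary Material

The first two lemmas describe the clusters and the cost of splitting a move among them. An edge is *cut* by a partition if its endpoints lie in different parts.

**Lemma 1** (after [11]). *In Phase I, every node is within $\ell$-distance $\max_ur_u$ of the node whose cluster it joins. For any node $v$ and $\rho>0$, the nodes within $\ell$-distance $\rho$ of $v$ lie in one cluster with probability at least $1-2\rho$. In particular, $\{i,j\}$ is cut with probability at most $2\ell_{ij}$.*

*Proof.* Call $r_u-\mathrm{dist}_\ell(u,v)$ the score of $u$ at $v$. The winning score at $v$ is at least $r_v\ge0$, which gives the first claim.

Condition on all variables except $r_u$. Then $u$ wins at $v$ when $r_u>\tau$, for some threshold $\tau$. It wins by more than $2\rho$ when $r_u>\tau+2\rho$. The second event has at least $e^{-2\rho}$ times the probability of the first. Summing over $u$, the winner leads by more than $2\rho$ with probability at least $e^{-2\rho}\ge1-2\rho$. Scores are $1$-Lipschitz in $v$, so such a winner also wins at every node within distance $\rho$. $\square$

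**Lemma 2** (Splitting a move). *Let $\tilde F$ be $F$ plus any sum of single-node terms. For every partition $\mathcal P$ of $V$,*

$$\tilde F(\mathbf z)-\tilde F(\mathbf x)=\sum_{C\in\mathcal P}\big[\tilde F(\mathbf z_C,\mathbf x_{V\setminus C})-\tilde F(\mathbf x)\big]+\sum_{\{i,j\}\text{ cut}}I_{ij}(\mathbf x,\mathbf z).$$

*Proof.* A single-node term or an uncut edge contributes to only one bracket, and contributes equally to the two sides. A cut edge contributes to two brackets, and the remaining difference is $I_{ij}$ by definition. $\square$

## 7 The Local Variational Principle

Let $\Phi_t=F_t(\mathbf x^t)-\inf F_t$, so that $\Phi_0\le\Delta$.

**Lemma 3** (Gap contraction). *Suppose the lengths satisfy $\sum_ja_{ij}\ell_{ij}\le1/(8J)$ for every $i$. Then $F_t(\mathbf x^t)\le F_{t-1}(\mathbf x^{t-1})$ and $\mathbb E\,\Phi_t\le\frac12\mathbb E\,\Phi_{t-1}$.*

*Proof.* Condition on the first $t-1$ iterations and write $\mathbf x=\mathbf x^{t-1}$. This fixes $F_t$. Let $\mathbf y$ be its global minimizer, which does not depend on the new clusters. Since $F_t(\mathbf y)\le F_t(\mathbf x)=F_{t-1}(\mathbf x)$,

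$$\frac1J\Psi(\mathbf x,\mathbf y)\le F_{t-1}(\mathbf x)-F_{t-1}(\mathbf y)\le\Phi_{t-1}.\tag{8}$$

Define

$$M(\mathbf z)=F_t(\mathbf x)+\sum_C\big[F_t(\mathbf z_C,\mathbf x_{V\setminus C})-F_t(\mathbf x)\big]+\sum_ib_i\psi(\mathbf x_i,\mathbf z_i).$$

By Lemma 2 and (3),

$$F_t(\mathbf z)\le M(\mathbf z)\le F_t(\mathbf z)+2\sum_ib_i\psi(\mathbf x_i,\mathbf z_i).\tag{9}$$

The function $M$ separates over the clusters, and $\mathbf x^t$ minimizes it by (4). Comparing with $\mathbf z=\mathbf x$ gives the first claim. Comparing with $\mathbf z=\mathbf y$ gives

$$\Phi_t\le2\sum_ib_i\psi(\mathbf x_i,\mathbf y_i).$$

By Lemma 1, $\mathbb E\,b_i\le2\sum_ja_{ij}\ell_{ij}\le1/(4J)$. Hence the conditional expectation of $\Phi_t$ is at most $\Psi(\mathbf x,\mathbf y)/(2J)$, which is at most $\Phi_{t-1}/2$ by (8). $\square$

*Proof of Theorem 1.* The lengths $\ell_{ij}=1/(8J\Lambda)$ satisfy the hypothesis of Lemma 3. By Markov's inequality, $\mathbb P(\Phi_J>\zeta)\le2^{-J}\Delta/\zeta\le\delta/2$.

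Let $R=\ln(2mJ/\delta)$. With probability at least $1-\delta/2$, all $mJ$ exponential variables are at most $R$. On this event, every node is within $8J\Lambda R$ hops of the node whose cluster it joins. In $O(J\Lambda R)$ rounds, each node can then identify its cluster, collect the terms that touch it and the adjacent iterates, and solve (4).

We allot this many rounds to each of the $J$ iterations, and count the run as a failure if some variable exceeds $R$. The total failure probability is at most $\delta$. $\square$

## 8 Convergence to a Second-Order Stationary Point

**Lemma 4.** *Suppose Assumption 1 holds. Let $\tilde F=F+\sum_ip_i$, where $0\preceq\nabla^2p_i\preceq\frac\gamma2\mathbf I$ and $\nabla^2p_i$ is $(\gamma^2/\epsilon)$-Lipschitz. If $\tilde F(\mathbf x)\le\inf\tilde F+\zeta$, with $\zeta$ as in (7), then $\|\nabla\tilde F(\mathbf x)\|\le\epsilon/2$ and $\nabla^2F(\mathbf x)\succeq-\gamma\mathbf I$.*

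*Proof.* For every $\mathbf u$,

$$\sum_i\|\mathbf u_i\|^2+\sum_{\{i,j\}\in E}w_{ij}\big(\|\mathbf u_i\|^2+\|\mathbf u_j\|^2\big)\le2\|\mathbf u\|^2.$$

Bounding quadratic forms term by term shows that $\|\nabla^2F\|\le2L_1$ and that $\nabla^2F$ is $2L_2$-Lipschitz. The penalties have a block-diagonal Hessian. Thus $\tilde F$ has an $M_1$-Lipschitz gradient and an $M_2$-Lipschitz Hessian.

A gradient step with stepsize $1/M_1$ decreases $\tilde F$ by at least $\|\nabla\tilde F(\mathbf x)\|^2/(2M_1)$. This is at most $\zeta$, so $\|\nabla\tilde F(\mathbf x)\|\le\epsilon/2$.

Suppose $\nabla^2\tilde F(\mathbf x)$ has an eigenvalue $-\mu<0$. Move a distance $2\mu/M_2$ along its eigenvector, with the sign that makes the linear term non-positive. This decreases $\tilde F$ by at least $2\mu^3/(3M_2^2)$, so $\mu\le\gamma/2$. Subtracting the Hessians of the penalties loses at most a further $\gamma/2$. $\square$

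**Lemma 5** (Choice of penalty). *Let $\psi(\mathbf a,\mathbf b)=\varphi(\mathbf b-\mathbf a)$, where*

$$\varphi(\mathbf u)=\frac{\epsilon^2}{2\gamma}\Big(\sqrt{1+\gamma^2\|\mathbf u\|^2/\epsilon^2}-1\Big).$$

*Then $\|\nabla\varphi\|\le\epsilon/2$, $0\preceq\nabla^2\varphi\preceq\frac\gamma2\mathbf I$, and $\nabla^2\varphi$ is $(\gamma^2/\epsilon)$-Lipschitz. Under Assumptions 1 and 3, $F$ is $10\kappa$-coupled with respect to $\psi$.*

*Proof.* Along any line parametrized at unit speed, $\sqrt{1+\|\mathbf u\|^2}$ has the form $\sqrt{c^2+s^2}$ with $c\ge1$. This function is convex, and its first three derivatives are at most $1$ in absolute value. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal, so rescaling gives the derivative bounds.

The inequality $\sqrt{1+s^2}-1\ge\frac25\min\{s,s^2\}$, for $s\ge0$, gives $\varphi(\mathbf u)\ge\frac15\min\{\epsilon\|\mathbf u\|,\gamma\|\mathbf u\|^2\}$.

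Let $\mathbf u=\mathbf y-\mathbf x$ and $r=\max\{\|\mathbf u_i\|,\|\mathbf u_j\|\}$. Assumption 3 gives $|I_{ij}|\le2w_{ij}Gr$. Integrating the mixed second derivative gives $|I_{ij}|\le w_{ij}L_1r^2$. Therefore

$$|I_{ij}|\le2\kappa w_{ij}\min\{\epsilon r,\gamma r^2\}\le10\kappa w_{ij}\big(\varphi(\mathbf u_i)+\varphi(\mathbf u_j)\big).$$

This is (3) with $a_{ij}=10\kappa w_{ij}$. $\square$

*Proof of Theorem 2.* (a) Apply Theorem 1 with the penalty of Lemma 5. By (5), each $p_i$ satisfies the same derivative bounds as $\varphi$. Lemma 4 gives the Hessian condition, and

$$\|\nabla_iF(\mathbf x)\|\le\|\nabla F_J(\mathbf x)\|+\|\nabla p_i(\mathbf x_i)\|\le\epsilon.$$

The last claim follows from (6), because each $p_i$ is $(\epsilon/2)$-Lipschitz.

(b) Take $\psi(\mathbf a,\mathbf b)=\frac\lambda2\|\mathbf b-\mathbf a\|^2$ with $\lambda=\min\{\gamma/2,\ m\epsilon^2/(8\Delta)\}$. Since $|I_{ij}|\le w_{ij}L_1\|\mathbf u_i\|\|\mathbf u_j\|$, condition (3) holds with $a_{ij}=w_{ij}L_1/\lambda$. Theorem 1 and Lemma 4 give the round bound and the Hessian condition.

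By Lemma 3, $F_J(\mathbf x)\le F(\mathbf x^0)$, so $\sum_ip_i(\mathbf x_i)\le\Delta$. Jensen's inequality gives $\|\nabla p_i\|^2\le2\lambda p_i$. Hence

$$\|\nabla F(\mathbf x)\|\le\epsilon/2+\sqrt{2\lambda\Delta}\le\epsilon\sqrt m.\qquad\square$$

### 8.1 The Deterministic Variant

A *$(k,s,D)$-decomposition* is a partition $V=V_1\cup\dots\cup V_k$ in which each class is a union of pieces that have diameter at most $D$ and lie at mutual distance more than $s$. Distances here are hop distances in $\mathcal G$.

**Lemma 6** (Releasing one class at a time). *Let $F$ be $\Lambda$-coupled and satisfy Assumption 2, and let $0<\zeta\le\Delta$. Set $h=2\lceil k\Lambda\log_2(2k^2\Lambda\Delta/\zeta)\rceil$. Given a $(k,2h+1,D)$-decomposition, the nodes can achieve (5) and (6), with $J=k$, deterministically in $O(k(D+h))$ rounds.*

*Proof.* Let $A_t=V_1\cup\dots\cup V_t$ and $U_t=\{i\in A_t:\mathrm{dist}(i,V_t)\le h\}$. Put $F_t=F_{t-1}+\frac1k\Psi(\mathbf x^{t-1},\cdot)$. Let $\mathbf x^t$ minimize $F_t$ among the points that agree with $\mathbf x^{t-1}$ outside $U_t$. The $h$-neighborhoods of the pieces of $V_t$ are disjoint and non-adjacent, so this problem separates and takes $O(D+h)$ rounds.

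Define

$$\Phi_t=F_t(\mathbf x^t)-\min\{F_t(\mathbf y):\mathbf y=\mathbf x^0\text{ outside }A_t\},$$

so that $\Phi_0=0$. Since $A_k=V$, it suffices to show that $\Phi_t\le\Phi_{t-1}+\zeta/k$.

Write $\mathbf x=\mathbf x^{t-1}$, let $\mathbf y$ attain the minimum above, and set

$$S_r=\sum_{i:\ \mathrm{dist}(i,V_t)\ge r}\psi(\mathbf x_i,\mathbf y_i).$$

We have $\inf F+S_0/k\le F_t(\mathbf y)\le F_t(\mathbf x)\le F(\mathbf x^0)$, so $S_0\le k\Delta$.

Fix $r\in\{0,\dots,h\}$. Let $\mathbf y'$ equal $\mathbf y$ within distance $r$ of $V_t$ and equal $\mathbf x$ elsewhere. Let $\mathbf y''$ be the opposite combination. The point $\mathbf y''$ agrees with $\mathbf x^0$ outside $A_{t-1}$, so

$$F_t(\mathbf y'')-F_t(\mathbf x)\ge S_{r+1}/k-\Phi_{t-1}.$$

The edges between the two parts join nodes at distances $r$ and $r+1$ from $V_t$. By (3), their total interaction is at most $\Lambda(S_r-S_{r+2})$ in absolute value. The point $\mathbf y'$ is feasible in the problem that defines $\mathbf x^t$. Lemma 2 and $S_{r+1}\ge S_{r+2}$ now give

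$$\Phi_t\le F_t(\mathbf y')-F_t(\mathbf y)\le\Phi_{t-1}+\Lambda(S_r-S_{r+2})-S_{r+2}/k.\tag{10}$$

If the last two terms have a non-positive sum for some $r$, we are done. Otherwise $S_{r+2}\le S_r/(1+1/(k\Lambda))$ for all $r\le h$, and hence

$$S_h\le k\Delta\,2^{-h/(2k\Lambda)}\le\frac{\zeta}{k\Lambda}.$$

Then (10) with $r=h$ proves the claim. $\square$

*Proof of Theorem 3.* We use the penalty of Lemma 5 and conclude as in Theorem 2(a), with Lemma 6 in place of Theorem 1. It remains to supply the decompositions.

(a) By [17], one can deterministically color any $m$-node graph with $O(\log m)$ colors, in $\mathrm{polylog}(m)$ rounds, so that every monochromatic component has diameter $O(\log m)$. Apply this to the graph that joins nodes at distance at most $2h+1$ in $\mathcal G$. This takes $h\cdot\mathrm{polylog}(m)$ rounds and gives $k=O(\log m)$ and $D=O(h\log m)$.

(b) Graphs that exclude a minor $H$ have bounded Assouad–Nagata dimension [18]. That is, there are constants $k$ and $c$, depending only on $H$, such that every such graph has a $(k,s,cs)$-decomposition for every $s\ge1$. Nodes that know the graph can all select the same decomposition without communicating. $\square$

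## 9 Lower Bounds

### 9.1 Proof of Theorem 4

We construct layers of slowly decreasing size in which stationarity forces every layer to copy the first. The obstacle in a smooth problem is that a transition between the values $1$ and $-1$ can be pinned by the discreteness of the graph. We avoid this with a form of the McMillan map [19], which has a continuous family of exact transitions. The comparison argument is the sliding method [20].

We first work in normalized units, with accuracy $\epsilon_0=5\epsilon/G\le1/400$. Set $\beta=400\epsilon_0\le1$.

**The graph.** Let $N=\lfloor\beta^{-1}\ln(m\beta^2)\rfloor-1$. Layer $t\in\{1,\dots,N\}$ has $n_t$ nodes, where $n_N=1$ and $n_{t-1}=\lceil(1+\beta)n_t\rceil$. Then $n_{N-j}\le(1+\beta)^{j+1}/\beta$, so the layers contain at most $(1+\beta)^{N+1}/\beta^2\le m$ nodes. Attach any remaining nodes as a path at the last node, with zero terms and weights.

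Identify the nodes of layer $t$ with the $n_t$ equal subintervals of $[0,1]$. Join $u$ in layer $t$ to $v$ in layer $t+1$ if their intervals overlap in positive length. Let $w_{uv}$ be $n_{t+1}/2$ times that length. Drawing the layers on parallel lines shows that the graph is planar. Since $n_{t+1}\le n_t\le2n_{t+1}$, its degrees are at most $5$.

Put $q_t=n_{t+1}/n_t$ for $t<N$ and $q_N=0$, so that $q_t\le1/(1+\beta)$. A node in layer $t$ has total weight $q_t/2$ to the next layer. If $t>1$, it has total weight $1/2$ to the previous layer.

**The objective.** Define $\omega(x)=3x/(4-x^2)$ on $[-1,1]$. Extend it to an odd $C^2$ function by setting $\omega'(x)=\omega'(1)+\omega''(1)(1-e^{1-x})$ for $x\ge1$. Then $\omega'$ and $\omega''$ are bounded, and

$$\omega(1)=1,\qquad\omega'\ge\tfrac34\text{ everywhere},\qquad\omega'(x)\ge\tfrac54\text{ for }|x|\ge\tfrac78.\tag{11}$$

Let $\sigma$ be a smooth odd function with bounded derivatives such that $\sigma(x)=x$ on $[-2,2]$, $0\le\sigma'\le1$ and $|\sigma|\le3$. For a sign $\xi\in\{-1,1\}$ and a node $v$ in layer $t$, set

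$$f_v(x)=\frac{1+q_t}2\int_0^x\omega-\frac{\xi x}{2}\,\mathbb 1_{\{t=1\}},\qquad f_{uv}(x,y)=-\sigma(x)\sigma(y).$$

The two objectives differ only in the first layer. Their smoothness constants are absolute, $\|\nabla f_{uv}\|\le5$, and the gap at $\mathbf 0$ is $O(m)$.

**Lemma 7.** *If $\max_v|\nabla_vF(\mathbf x)|\le\epsilon_0$, then $\xi x_v\ge1-10\epsilon_0$ for every node $v$ in the layers.*

*Proof.* By symmetry, take $\xi=1$. Let $X$ be the largest value of $|x_v|$ in the layers. If $X>1$, stationarity at a node that attains it gives $\omega(X)\le X+2\epsilon_0$. By (11), $X\le1+8\epsilon_0$. Thus $\sigma$ is the identity near all the coordinates. Every node $v$ in layer $t$ therefore satisfies

$$\omega(x_v)\ge\frac{x_v^-+q_tx_v^+}{1+q_t}-2\epsilon_0.\tag{12}$$

Here $x_v^-$ and $x_v^+$ are the weighted averages over its neighbors in the previous and next layers. In the first layer $x_v^-=1$, and in the last layer the term with $x_v^+$ is absent.

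Let $\tanh a=1/2$, and put $z_t=\tanh(a(s-t))$ for a real parameter $s$. The addition formula gives, for every $s$,

$$\frac{z_{t-1}+z_{t+1}}2=\omega(z_t),\qquad z_{t-1}-z_{t+1}=\frac{1-z_t^2}{1-z_t^2/4}\ge1-z_t^2.\tag{13}$$

For very negative $s$, we have $x_v>z_t-10\epsilon_0$ for every layer $t$ and every node $v$ in it. Suppose that, as $s$ increases, equality first occurs at a node $v$ in layer $t$. At that moment $x_v^-\ge z_{t-1}-10\epsilon_0$ and $x_v^+\ge z_{t+1}-10\epsilon_0$. Inserting these in (12) and using (13),

$$\omega(z_t-10\epsilon_0)\ge\omega(z_t)+\frac{1-q_t}{2(1+q_t)}(z_{t-1}-z_{t+1})-12\epsilon_0.$$

Since $(1-q_t)/(1+q_t)\ge\beta/3$, it follows that

$$\big[\omega(z_t)-\omega(z_t-10\epsilon_0)\big]+\frac\beta6(1-z_t^2)\le12\epsilon_0.$$

Both terms on the left are non-negative. If $|z_t|\ge0.9$, the first is at least $12.5\,\epsilon_0$, by (11) and $10\epsilon_0\le1/40$. If $|z_t|<0.9$, the second exceeds $0.19\cdot400\,\epsilon_0/6>12\epsilon_0$. Hence equality never occurs, and letting $s\to\infty$ proves the lemma. $\square$

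The last node is at distance $N-1$ from the first layer. With fewer than $N-1$ rounds, its output has the same distribution for both values of $\xi$. By Lemma 7, the algorithm then succeeds with probability at most $1/2$ for one of them.

Since $\beta=2000\epsilon/G$ and $m\ge(G/\epsilon)^3$, we have $\ln(m\beta^2)\ge\frac13\ln m+15$. Therefore

$$N-1\ge\beta^{-1}\ln(m\beta^2)-3\ge\frac{G\ln m}{6000\,\epsilon}.$$

Finally, replace $F(\mathbf x)$ by $\frac{G\rho}5F(\mathbf x/\rho)$, where $\rho$ is a large absolute constant times $\max\{G/L_1,\sqrt{G/L_2}\}$. The rescaled objective satisfies Assumptions 1–3 with $\Delta=O(mG\rho)$, and accuracy $\epsilon$ for it corresponds to accuracy $\epsilon_0$ above. $\square$

### 9.2 Proof of Proposition 1

We lay a chain in the style of [4] along the path. Let $\mathbf u_1,\dots,\mathbf u_m$ be independent uniform unit vectors in $\mathbb R^d$. We use three smooth functions:

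- $\alpha$ is non-decreasing, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$;
- $\theta$ is non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$;
- $\phi(s)=2+\arctan s$.

Write $\mathbf x_i=s_i\mathbf u_i+\mathbf z_i$ with $\mathbf z_i\perp\mathbf u_i$. Define the gates $\chi_i(\mathbf x_i)=\alpha(s_i)\theta(\|\mathbf z_i\|^2)$, with $\chi_0=1$, and let

$$2F(\mathbf x)=\sum_{i=1}^m\Big(\tfrac12\|\mathbf x_i\|^2-\chi_{i-1}(\mathbf x_{i-1})\,\phi(s_i)\Big).$$

This has the form (1) with weights $1/2$, where the term containing $\chi_0$ belongs to $f_1$. Assumptions 1–3 hold with absolute constants, $\mathbf x^0=\mathbf 0$ and $\Delta=2m$.

Suppose $\max_i\|\nabla_iF\|\le1/4$. The gradient of $2F$ in $\mathbf z_i$ is $c_i\mathbf z_i$ with $c_i\ge1$, so $\|\mathbf z_i\|\le1/2$. If $\chi_{i-1}=1$, then

$$\partial_{s_i}(2F)\le s_i-\frac1{1+s_i^2},$$

and the right side is less than $-1/2$ whenever $s_i\le1/4$. Hence $s_i>1/4$ and $\chi_i=1$. By induction, $\chi_m(\mathbf x_m)=1$.

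With fewer than $m-1$ rounds, no query made by node $1$ can influence the output of node $m$. Consider the computations that can influence it. Run them with every query to a coupling answered as if that coupling were zero. The resulting queries and output are independent of the vectors $\mathbf u_i$.

Every point $\mathbf a$ in the support of $\chi_i$ satisfies $\langle\mathbf u_i,\mathbf a\rangle\ge\|\mathbf a\|/12>0$. For a point independent of $\mathbf u_i$, this has probability at most $e^{-d/288}$. Thus, except with probability $(Q+1)e^{-d/288}$, all these queries and the output avoid the supports of the corresponding gates.

On that event the zero answers were correct, so the true run produces the same output at node $m$. This output has $\chi_m=0$, and the algorithm fails. Averaging over the $\mathbf u_i$ gives a fixed objective with the stated property. $\square$
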